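\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ttrue}{\theta^{\text{true}}}

\begin{document}

\begin{center}
{\LARGE A Short Proof of Consistency for the\medskip}

{\LARGE Check on a Multinomial Prior}\bigskip

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Englert, Evans, Jang, Ng, Nott and Seah (2018)
proved that the prior predictive check for prior-data conflict is consistent
for the multinomial model. A short proof of their theorem is given here, using
only the mean and variance of the Dirichlet, the strong law of large numbers
and bounded convergence. A separate argument shows that two of the three
conditions in the theorem can be removed, and an example with ordered
probabilities shows that the third cannot.

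\section{Introduction}

Let $x=(x_{1},x_{2},\ldots)$ be i.i.d.\ observations falling into $k+1$
categories with positive probabilities $\theta_{1},\ldots,\theta_{k+1}$. The
parameter $\theta=(\theta_{1},\ldots,\theta_{k})$ ranges over
\[
\Theta_{k}=\{\theta\in(0,1)^{k}:\theta_{1}+\cdots+\theta_{k}<1\}
\]
and has true value $\ttrue$. Write $T_{n}(x)$ for the counts of categories
$1,\ldots,k$ among $x_{1},\ldots,x_{n}$. A possible value
$t=(t_{1},\ldots,t_{k})$ of $T_{n}$ has probability
\[
f_{n,\theta}(t)=n!\prod_{j=1}^{k+1}\frac{\theta_{j}^{t_{j}}}{t_{j}!},
\qquad\text{where }t_{k+1}=n-t_{1}-\cdots-t_{k}.
\]
Let $\Pi$ be a prior having density $\pi$ with respect to volume on
$\Theta_{k}$. The density may vanish on part of $\Theta_{k}$ and may have
jumps, as happens when the probabilities are constrained.

Evans and Moshonov (2006) proposed checking a prior by asking whether the
observed minimal sufficient statistic, here $T_{n}(x)$, is unusual under its
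prior predictive distribution. The check is consistent if its tail probability
tends to $\Pi(\pi(\theta)\leq\pi(\ttrue))$, which measures how unusual $\ttrue$
is under the prior. Evans and Jang (2011) obtained this limit, under
conditions, for continuous prior predictives and for the binomial. Englert,
Evans, Jang, Ng, Nott and Seah (2018) obtained it for the multinomial, and
theirs is the only earlier proof for general $k$ known to the present author.
They spread the prior predictive over a grid of cubes to produce a density and
then compare this density with $\pi$. The argument takes four lemmas and
involves shrinking Kullback-Leibler neighborhoods, Stirling bounds, the
Kullback-Csisz\'{a}r-Kemperman inequality and Scheff\'{e}'s theorem.

The proof given here keeps from these papers the idea that the rescaled prior
predictive approaches the prior, but needs none of those tools. It rests on two
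observations. First, a prior predictive probability is, up to a factor that
cancels in the check, exactly an average of $\pi$ under a Dirichlet
distribution. This average tends to $\pi(\theta)$ whenever the relative
frequencies tend to a continuity point $\theta$. Second, the prior predictive
distributions for all $n$ are realized by one infinite sample whose parameter
is drawn from $\Pi$. So the same limit applies to both sides of the inequality
defining the check, and no uniform approximation is required.

The ingredients are classical. The limit for Dirichlet averages is proved in
the way that Bernstein (1912) proved the Weierstrass theorem. For $k=1$ the
averages are values of the beta operator of Lupa\c{s} (1972), whose
probabilistic form is used in Mowzer (2023) to study Bernstein-Durrmeyer
operators. For general $k$ they are the means of Dirichlet kernel density
estimators, see Ouimet and Tolosana-Delgado (2022). Englert et al.\ (2018)
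themselves use the same Dirichlet as an importance sampler, and its normalizing
constant appears in their proof. The contribution here is to show that the
theorem follows directly from the two observations.

Section 2 states the theorem, an extension and an example, and Section 3
concludes. The proofs are in the Appendix.

\section{Checking the Prior}

The prior predictive distribution $M_{n}$ of $T_{n}$ has probability function
\[
m_{n}(t)=\int_{\Theta_{k}}f_{n,\theta}(t)\,\pi(\theta)\,d\theta,
\]
and conflict between the prior and the data is signalled by a small value of
\begin{equation}
p_{n}(x)=M_{n}(\{t:m_{n}(t)\leq m_{n}(T_{n}(x))\}). \label{check}
\end{equation}
The following is Theorem 1 of Englert et al.\ (2018), with the mode of
convergence made explicit. In the statements of this section, ``almost surely''
refers to the distribution of $x$ under $\ttrue$.

\begin{theorem}
\label{main}Suppose that\newline
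(A1) $\pi\leq B$ on $\Theta_{k}$ for some finite $B$,\newline
(A2) the discontinuity points of $\pi$ form a set of volume $0$,\newline
(A3) $\Pi(\pi(\theta)=l)=0$ for every $l\geq0$.\newline
If $\pi$ is continuous at $\ttrue\in\Theta_{k}$, then
$p_{n}(x)\rightarrow\Pi(\pi(\theta)\leq\pi(\ttrue))$ almost surely as
$n\rightarrow\infty$.
\end{theorem}

\noindent Condition (A3) enters only at the last step of the proof, where it
excludes ties. Omitting it gives Corollary 2 of the same paper.

\begin{corollary}
\label{cor}Under (A1), (A2) and continuity of $\pi$ at $\ttrue$, almost surely
\begin{equation}
\Pi(\pi(\theta)<\pi(\ttrue))\leq\liminf_{n\rightarrow\infty}p_{n}(x)
\leq\limsup_{n\rightarrow\infty}p_{n}(x)\leq\Pi(\pi(\theta)\leq\pi(\ttrue)).
\label{bounds}
\end{equation}
\end{corollary}

With two more standard tools the same plan gives a stronger result. It is not
used in proving Theorem \ref{main} or Corollary \ref{cor}.

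\begin{theorem}
\label{ext}For every prior density $\pi$ that is continuous at $\ttrue$, the
inequalities (\ref{bounds}) hold almost surely. Hence the conclusion of Theorem
\ref{main} holds if, in addition, $\Pi(\pi(\theta)=\pi(\ttrue))=0$.
\end{theorem}

\noindent This admits unbounded densities, such as that of the Jeffreys prior
Dirichlet$(1/2,\ldots,1/2)$. The remaining condition on ties cannot be
deleted.\smallskip

\noindent\textbf{Example 1. }\textit{A flat prior on two ordered
probabilities.}

Take $k=1$ with the constraint $\theta_{1}\geq\theta_{2}$, and let $\pi=2$ on
$[1/2,1)$ and $\pi=0$ elsewhere. Let $\ttrue\in(1/2,1)$. Every hypothesis of
Theorem \ref{main} holds except (A3). As a function of $\theta$,
$(n+1)f_{n,\theta}(t)$ is the density of the $(t+1)$-st smallest of $n+1$
independent $U(0,1)$ variables. This order statistic is at least $1/2$ iff at
most $t$ of the variables are below $1/2$, so
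\[
m_{n}(t)=\frac{2^{-n}}{n+1}\sum_{i=0}^{t}\binom{n+1}{i}.
\]
This is strictly increasing in $t$, and therefore
$p_{n}(x)=M_{n}(\{t:t/n\leq T_{n}(x)/n\})$. By the law of large numbers, the
distribution of $t/n$ under $M_{n}$ converges weakly to the continuous
distribution $\Pi$, and $T_{n}(x)/n\rightarrow\ttrue$ almost surely. Thus
$p_{n}(x)\rightarrow2\ttrue-1$ almost surely. The outer terms of (\ref{bounds})
are $0$ and $1$, and the limit can be any number strictly between them.

\section{Conclusions}

The discreteness of the multinomial need not be removed in order to prove that
the check is consistent. It is enough to apply one limit for Dirichlet averages
to the observed data and to data generated from the prior. Moreover,
consistency holds as soon as the prior density is continuous at the true value
and the level set through that value has prior probability $0$.

\section*{Appendix}

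The Dirichlet$(t_{1}+1,\ldots,t_{k+1}+1)$ distribution, abbreviated to
Dirichlet$(t+1)$, has density $\frac{(n+k)!}{n!}f_{n,z}(t)$ at
$z\in\Theta_{k}$. Consequently
\begin{equation}
g_{n}(t):=\frac{(n+k)!}{n!}\,m_{n}(t)=E\,\pi(Z),\qquad
Z\sim\text{Dirichlet}(t+1). \label{avg}
\end{equation}

\begin{lemma}
\label{lem}Let $\pi$ satisfy (A1) and be continuous at $\theta\in\Theta_{k}$.
If $t^{(n)}$ is a possible value of $T_{n}$ for each $n$ and
$t^{(n)}/n\rightarrow\theta$, then $g_{n}(t^{(n)})\rightarrow\pi(\theta)$.
\end{lemma}

\noindent\textbf{Proof}: Let $Z_{n}\sim$ Dirichlet$(t^{(n)}+1)$. Its $j$-th
coordinate has mean $\mu_{nj}=(t_{j}^{(n)}+1)/(n+k+1)\rightarrow\theta_{j}$ and
variance $\mu_{nj}(1-\mu_{nj})/(n+k+2)\rightarrow0$, so
$Z_{n}\rightarrow\theta$ in probability. By continuity at $\theta$,
$\pi(Z_{n})\rightarrow\pi(\theta)$ in probability. Since $\pi$ is bounded,
$E\,\pi(Z_{n})\rightarrow\pi(\theta)$. $\square$\smallskip

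\noindent\textbf{Proof of Theorem \ref{main}}: By the strong law,
$T_{n}(x)/n\rightarrow\ttrue$ for almost every $x$. Fix such an $x$. Lemma
\ref{lem} gives
\begin{equation}
c_{n}:=g_{n}(T_{n}(x))\rightarrow c:=\pi(\ttrue). \label{obs}
\end{equation}

Now draw $\tilde{\theta}\sim\Pi$ and, given $\tilde{\theta}$, draw i.i.d.\
observations $\tilde{x}_{1},\tilde{x}_{2},\ldots$ with parameter
$\tilde{\theta}$. Let $P$ be the joint distribution of
$(\tilde{\theta},\tilde{x})$ and put $\tilde{T}_{n}=T_{n}(\tilde{x})$. Then
$\tilde{T}_{n}\sim M_{n}$ and, as $g_{n}$ is a positive multiple of $m_{n}$,
(\ref{check}) becomes
\[
p_{n}(x)=P(g_{n}(\tilde{T}_{n})\leq c_{n}).
\]
With $P$-probability 1, $\tilde{T}_{n}/n\rightarrow\tilde{\theta}$ by the
strong law applied conditionally on $\tilde{\theta}$, and $\pi$ is continuous
at $\tilde{\theta}$ by (A2). Applying Lemma \ref{lem} to each such outcome
gives
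\begin{equation}
g_{n}(\tilde{T}_{n})\rightarrow\pi(\tilde{\theta})\qquad P\text{-almost
surely.} \label{rep}
\end{equation}

By (A3), $P(\pi(\tilde{\theta})=c)=0$. So (\ref{obs}) and (\ref{rep}) imply
that the indicator $I_{n}$ of $\{g_{n}(\tilde{T}_{n})\leq c_{n}\}$ converges
$P$-almost surely to the indicator of $\{\pi(\tilde{\theta})\leq c\}$. By
bounded convergence, $p_{n}(x)=E\,I_{n}\rightarrow\Pi(\pi(\theta)\leq c)$.
$\square$\bigskip

The remaining proofs concern the two supplementary results, and keep the same
notation and the same fixed $x$.\smallskip

\noindent\textbf{Proof of Corollary \ref{cor}}: The limits (\ref{obs}) and
(\ref{rep}) were obtained without (A3). They imply that, $P$-almost surely,
\[
\mathbf{1}\{\pi(\tilde{\theta})<c\}\leq\liminf_{n\rightarrow\infty}I_{n}
\leq\limsup_{n\rightarrow\infty}I_{n}\leq\mathbf{1}\{\pi(\tilde{\theta})\leq
c\}.
\]
Fatou's lemma, applied to $I_{n}$ and to $1-I_{n}$, gives (\ref{bounds}).
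$\square$\smallskip

\noindent\textbf{Proof of Theorem \ref{ext}}: By the preceding proof it
suffices to establish (\ref{obs}) and (\ref{rep}) without (A1) and (A2).

For (\ref{obs}), recall the inequality of Hoeffding (1963): if $S\sim$
binomial$(n,q)$ and $\delta>0$, then $|S/n-q|\geq\delta$ has probability at
most $2e^{-2n\delta^{2}}$. Given $\epsilon>0$, choose $\delta>0$ such that
$|\pi-c|\leq\epsilon$ on
$U=\{z\in\Theta_{k}:\|z-\ttrue\|_{\infty}<2\delta\}$. Let $n$ be large enough
that $\|T_{n}(x)/n-\ttrue\|_{\infty}\leq\delta$. Each
$z\in\Theta_{k}\setminus U$ then differs from $T_{n}(x)/n$ by at least $\delta$
in some coordinate. The count in that coordinate is binomial under $f_{n,z}$,
so $f_{n,z}(T_{n}(x))\leq2e^{-2n\delta^{2}}$. Hence the
Dirichlet$(T_{n}(x)+1)$ density is at most $2(n+k)^{k}e^{-2n\delta^{2}}$
outside $U$. Since $\int_{\Theta_{k}}|\pi(z)-c|\,dz\leq1+c$, (\ref{avg}) yields
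\[
|c_{n}-c|\leq\epsilon+2(1+c)(n+k)^{k}e^{-2n\delta^{2}}.
\]
The last term tends to $0$ and $\epsilon$ is arbitrary, which proves
(\ref{obs}).

For (\ref{rep}), the martingale argument of Doob (1949) is applied under the
uniform prior. Let $P_{0}$ be the joint distribution of
$(\tilde{\theta},\tilde{x})$ when $\tilde{\theta}$ has the constant density
$k!$ on $\Theta_{k}$. Under $P_{0}$ the posterior of $\tilde{\theta}$ after $n$
observations is Dirichlet$(\tilde{T}_{n}+1)$, so (\ref{avg}) reads
\[
g_{n}(\tilde{T}_{n})=E_{0}(\pi(\tilde{\theta})\,|\,\tilde{x}_{1},\ldots
,\tilde{x}_{n}),\qquad\text{where }E_{0}\,\pi(\tilde{\theta})=k!<\infty.
\]
L\'{e}vy's upward theorem (Williams (1991), Theorem 14.2) states that, for
integrable $Y$ and increasing $\sigma$-fields $\mathcal{F}_{n}$,
$E(Y\,|\,\mathcal{F}_{n})\rightarrow
E(Y\,|\,\sigma(\cup_{n}\mathcal{F}_{n}))$ almost surely. Here the limit equals
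$\pi(\tilde{\theta})$, because $\tilde{\theta}=\lim_{n}\tilde{T}_{n}/n$ agrees
$P_{0}$-almost surely with a measurable function of $\tilde{x}$. Finally, $P$
has density $\pi(\tilde{\theta})/k!$ with respect to $P_{0}$, so the
convergence also holds $P$-almost surely. $\square$

\section*{References}

\noindent Bernstein, S. (1912) D\'{e}monstration du th\'{e}or\`{e}me de
Weierstrass fond\'{e}e sur le calcul des probabilit\'{e}s. Communications de la
Soci\'{e}t\'{e} Math\'{e}matique de Kharkow (2), 13, 1--2.\smallskip

\noindent Doob, J. L. (1949) Application of the theory of martingales. Le
Calcul des Probabilit\'{e}s et ses Applications, Colloques Internationaux du
CNRS, 13, 23--27.\smallskip

\noindent Englert, B.-G., Evans, M., Jang, G. H., Ng, H. K., Nott, D. and Seah,
Y.-L. (2018) Checking the model and the prior for the constrained multinomial.
arXiv:1804.06906. (Numbering and comparisons above refer to this
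preprint.)\smallskip

\noindent Evans, M. and Jang, G. H. (2011) A limit result for the prior
predictive applied to checking for prior-data conflict. Statistics and
Probability Letters, 81, 1034--1038.\smallskip

\noindent Evans, M. and Moshonov, H. (2006) Checking for prior-data conflict.
Bayesian Analysis, 1, 4, 893--914.\smallskip

\noindent Hoeffding, W. (1963) Probability inequalities for sums of bounded
random variables. Journal of the American Statistical Association, 58,
13--30.\smallskip

\noindent Lupa\c{s}, A. (1972) Die Folge der Betaoperatoren. Dissertation,
Universit\"{a}t Stuttgart.\smallskip

\noindent Mowzer, M. T. (2023) Convergence in distribution of the
Bernstein-Durrmeyer kernel and pointwise convergence of a generalised operator
for functions of bounded variation. arXiv:2303.11061.\smallskip

\noindent Ouimet, F. and Tolosana-Delgado, R. (2022) Asymptotic properties of
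Dirichlet kernel density estimators. Journal of Multivariate Analysis, 187,
104832. arXiv:2002.06956.\smallskip

\noindent Williams, D. (1991) Probability with Martingales. Cambridge
University Press.

\end{document}
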